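\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\E{\mathbb{E}}
\def\H{\mathbb{H}}
\def\I{\mathbb{I}}
\def\Pr{\mathbb{P}}
\def\1{\mathbf{1}}
\def\KL{\mathbf{d}_{\mathrm{KL}}}
\def\kl{\mathrm{kl}}
\def\cO{\mathcal{O}}
\def\cL{\mathcal{L}}

\title{Consequentialist Objectives and Contingency Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A capable agent that optimizes a fixed objective over outcomes is safe only if the objective says enough about what its designer wants. Marklund, Infanger, and Van Roy proved a lower bound on the information required when rewards are iid across outcomes or across the cells of a partition.

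We determine this information when rewards far from zero are rare, which is the regime that motivates their work. In every environment, it equals the cost of the cheapest adequate contingency plan, up to a vanishing shift of the safety threshold. The order of the shift is optimal. The result allows rewards to be nonlinear functions of overlapping features, and it gives explicit formulas that can be exponentially larger than the earlier bound.

For arbitrary reward distributions, we find the optimal form of the earlier bound and extend it to dialogues between agent and designer. With $J$ bits of feedback the bound scales as $2^{-J}$, and we identify the sharp constant.
\end{abstract}

\section{Introduction}

A designer who cannot tell an AI how to do a job can still tell it which results are desirable. The description will be incomplete, and a capable agent may find a result that fits the description and that the designer would hate. It is natural to ask how much the designer must say to prevent this.

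\citet{miv} made the question precise. They showed that a safe proxy reward must share a large amount of information with the true reward. Their lower bound is a product of two factors. One reflects how rare good outcomes are. The other is the reciprocal of the largest probability that a given outcome can be attained. They interpret the product informally as the cost of a \emph{contingency plan}: a list of good outcomes long enough that the agent can probably reach one.

That result leaves three matters open. First, it has no matching upper bound, and a single outcome that is always attainable reduces its second factor to one. Second, it requires iid rewards across outcomes or across the cells of a partition, and the authors leave other forms of generalization to future work. Third, it does not apply if the objective is revised after the agent has learned about the environment.

In this paper, we give a formal definition of a contingency plan and prove that the cost of the cheapest adequate plan is both necessary and sufficient, up to a small shift in the safety threshold. This holds separately for each distribution over environments. It applies whenever rewards are Lipschitz functions of independent features that are rarely far from zero, however those features overlap. The cost of a plan can often be calculated. In one example, where a fraction $\epsilon$ of outcomes is safe, the earlier bound has order $\log(1/\epsilon)$ and the true requirement has order $\epsilon^{-1}\log(1/\epsilon)$.

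We then drop the rarity assumption and let the agent talk back. We prove a lower bound that contains both specification complexity theorems of \citet{miv} and extends to any number of rounds of dialogue. Its constants are optimal for every reward distribution.

\section{Preliminaries}

We use the model of \citet{miv}. A designer hands an objective to an agent, which learns the environment and then optimizes the objective. Logarithms are natural, so information is measured in nats.

\subsection{Outcomes, Policies, and Environments}

The sets $\cO$ of outcomes and $\Pi$ of policies are countable. A random environment $\rho^*$ assigns an outcome distribution $\rho^*(\cdot|\pi)$ to each policy. The attainable distributions form the random set
\[
\cL^*=\{\rho^*(\cdot|\pi):\pi\in\Pi\},
\]
which we take to lie in a fixed countable, enumerated set. Dynamics are \emph{deterministic} if $\cL^*$ consists of point masses. For a distribution $w$ and a function $r$ on $\cO$, we write $\langle w,r\rangle=\sum_o w(o)r(o)$.

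\subsection{Reward and Proxy Reward}

The true reward is a random function $r^*:\cO\to[-1,1]$. As in the earlier theorems, we assume throughout that $r^*\perp\cL^*$. A \emph{proxy} is a random function $\hat r:\cO\to\mathbb{R}$ with $\hat r\perp\rho^*\mid r^*$. It follows that $(r^*,\hat r)\perp\cL^*$.

\subsection{Policy Selection and Value}

Given a reward function $r$, the agent selects the first maximizer of $\langle w,r\rangle$ in $\cL^*$. A proxy is admitted only if a maximizer exists almost surely. Each proxy that we construct takes finitely many values, and for our upper bounds we assume that such functions have maximizers. This is automatic if $\Pi$ is finite or dynamics are deterministic.

Let $w_r$ be the selected distribution, averaged over environments. The value of a proxy is
\[
\hat V=\E\langle w_{\hat r},r^*\rangle .
\]
For bounded $r$, let
\[
F(r)=\E\Big[\sup_{w\in\cL^*}\langle w,r\rangle\Big].
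\]
Then $\langle w_{r'},r\rangle\le F(r)$, with equality when $r'=r$. The functional $F$ is monotone, and $F(r+t)=F(r)+t$ for constants $t$. The expected attainability of an outcome is $p_{\mathrm{att}}(o)=F(\1_{\{o\}})$.

\subsection{Information}

Performance is catastrophic when $\hat V$ is below a safety threshold $v$. The \emph{specification complexity} is
\[
C(v)=\inf\{\I(r^*;\hat r):\hat V\ge v\},
\]
with $\inf\emptyset=\infty$. Write $\kl(a\|b)=\KL(\mathrm{Bern}(a)\|\mathrm{Bern}(b))$, and let $h$ be the binary entropy function.

Suppose rewards are iid with mean $\overline V\ge0$ and variance $\overline\sigma^2$. These are the primordial value and variance of \citet{miv}. Their Theorem 1 states that, for a safety threshold $v\ge\overline V+\overline\sigma/2$,
\begin{equation}\label{eq:old}
C(v)\ge\frac{\kl(v\,\|\,\overline V+\overline\sigma/2)}{\sup_o p_{\mathrm{att}}(o)}.
\end{equation}
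Their Theorem 2 is the same statement with outcomes replaced by the cells of a partition. The regime of interest to them is that in which $\overline V$ and $\overline\sigma$ are small and $v$ is not.

\section{A Definition of Contingency Plan}

We first describe the priors over rewards that we consider. We then define a plan as a list of true statements about the features that underlie the reward.

\subsection{Features}

\begin{definition}\label{def:sparse}
Let $\epsilon\in(0,1)$ and $D\ge1$. The reward is \emph{$(\epsilon,D)$-sparse} if $r^*(o)=f_o(Z)$ for all $o$, where
\begin{enumerate}
\item $Z=(Z_j)$ is a countable family of independent features in $[-1,1]$ with $\E|Z_j|\le\epsilon$;
\item each $f_o$ is a known function into $[-1,1]$, and there are weights $a_{oj}\ge0$ such that
\[
|f_o(z)-f_o(z')|\le\sum_j a_{oj}|z_j-z_j'|\quad\text{for all } z,z',\qquad \sum_j a_{oj}\le D.
\]
\end{enumerate}
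We write $\ell=\log(1/\epsilon)$.
\end{definition}

The features need not be identically distributed, and one feature may affect any number of outcomes. Both the iid model and the partition model are sparse with $D=1$ and $\epsilon=\E|r^*(o)|\le\overline V+\overline\sigma$. Smoothed rewards $\sum_j\phi_j(o)Z_j$ with $\sum_j|\phi_j(o)|\le1$ also have $D=1$, whatever the range of the correlations. Maxima, minima, and products of at most $D$ features are allowed too.

Features serve only to represent the law of $r^*$. We may draw $Z$ from its conditional law given $r^*$, independently of everything else. For a given proxy, this yields $\I(Z;\hat r)=\I(r^*;\hat r)$. Conversely, the designer can draw $Z$ in this way and use it to build a proxy.

\subsection{Plans and Their Cost}

A \emph{clause} $(j,A)$ asserts that $Z_j\in A$, where $A\subseteq[-1,1]$ is a Borel set of positive probability. A \emph{plan} $u$ is a finite set of clauses about distinct features. It is \emph{true} if all its clauses are. Its \emph{cost} and its \emph{nominal reward} are
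\begin{align*}
c(u)&=\sum_{(j,A)\in u}\log\frac1{\Pr(Z_j\in A)},\\
r_u(o)&=\inf\{f_o(z): z_j\in A\text{ for }(j,A)\in u,\ z_j=0\text{ for all other }j\}.
\end{align*}
Thus the nominal reward takes the worst case for listed features and sets the others to zero.

\begin{definition}
A \emph{contingency plan} is a random plan $U$ that has finitely many possible values and is almost surely true. The \emph{plan complexity} is
\[
K(v)=\inf\{\E[c(U)]:\E[F(r_U)]\ge v\},
\]
where the infimum is over contingency plans.
\end{definition}

No mutual information or posterior distribution appears in $K$. Both cost and value are averages of numbers attached to individual plans.

The definition simplifies when features are $\mathrm{Bern}(\epsilon)$. A clause with $0\in A$ can be deleted, and any other can be replaced by $(j,\{1\})$. Neither change raises cost or lowers nominal reward. A plan is then a set of features equal to one, and
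\[
K(v)=\ell\,k(v),
\]
where $k(v)$ is the least expected size of such a set with expected nominal value at least $v$.

\subsection{Example: Coding Agent}

\citet{miv} illustrate their model with a coding agent whose outcomes are trajectories of logs and test results. In that setting, a feature could record the designer's attitude to one pattern of behavior, such as a particular way of migrating a database. The designer is indifferent to most patterns and cares greatly about a few. Different trajectories share patterns, so rewards generalize without being constant on the cells of a partition. A plan lists some of the patterns that matter and says roughly how much they matter.

\section{A Safe Reward Function Costs as Much as a Contingency Plan}\label{sec:main}

This section shows that $C$ and $K$ nearly coincide. We state the result, explain it in a simple case, and then use it to calculate $C$.

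\subsection{Main Result}

\begin{theorem}\label{thm:main}{\bf (specification complexity is plan complexity)}
Suppose $r^*$ is $(\epsilon,D)$-sparse. Let $n$ be an integer with $2\le n<1/\epsilon$ and
\[
\kappa:=\frac{\log(2en^2)}{\log(1/(n\epsilon))}<1 .
\]
Then, for every distribution over environments and every $v$,
\begin{equation}\label{eq:main}
(1-\kappa)\,K(v-2D/n)\;\le\; C(v)\;\le\;(1+\kappa)\,K(v+2D/n).
\end{equation}
Moreover, whenever $\ell\ge3$, we have
\begin{equation}\label{eq:shift}
K(v-\eta)\;\le\; C(v)\;\le\; K(v+\eta)\qquad\text{for all } v,
\end{equation}
with $\eta=13\log(D\ell)/\ell$.
\end{theorem}

Proofs are in Appendix~\ref{apx:proofs}.

The error does not depend on the environment, on the numbers of outcomes and features, or on the size of $C(v)$. The lower bound says that no method of reward learning does much better than listing facts. The upper bound is less expected. The cost $c(u)$ does not depend on how many features the plan was chosen from, and there may be infinitely many. The theorem says that this cost nevertheless covers the naming of the listed features. The proof also gives a prefix code whose expected length is at most two bits above the information bound for the plan it encodes.

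\subsection{Why Does the Result Hold?}

\noindent{\bf A Simple Special Case}

Let $\cO$ be finite and let rewards be iid $\mathrm{Bern}(\epsilon)$. Call $o$ \emph{safe} if $r^*(o)=1$. The environment is arbitrary. A plan is a set $S$ of safe outcomes, with nominal reward $\1_S$. We show that, for $v\in[\epsilon,1]$,
\begin{equation}\label{eq:binary}
\ell\; k\!\left(\frac{\kl(v\|\epsilon)}{\ell}\right)\;\le\; C(v)\;\le\;\frac{h(\epsilon)}{\epsilon}\,k(v).
\end{equation}
The two sides are close because $\kl(v\|\epsilon)\ge v\ell-\log2$ and $h(\epsilon)/\epsilon\le\ell+1$.

\noindent{\bf Analysis}

To turn a proxy into a plan, let $q_o=\Pr(r^*(o)=1|\hat r)$. Define $\varphi(q)=\kl(q\|\epsilon)/\ell$ for $q\ge\epsilon$ and $\varphi(q)=0$ otherwise. This function is convex and nondecreasing with $\varphi(0)=0$ and $\varphi(1)=1$, so $\varphi(q)\le q$. Put each safe outcome in $S$ with probability $\varphi(q_o)/q_o$. Then $\Pr(o\in S|\hat r)=\varphi(q_o)$, and
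\[
\ell\,\E|S|\le\sum_o\I(r^*(o);\hat r)\stackrel{(a)}{\le}\I(r^*;\hat r),
\qquad
\E F(\1_S)\ge\E\sum_o w_{\hat r}(o)\varphi(q_o)\stackrel{(b)}{\ge}\varphi(\hat V),
\]
where (a) uses independence and (b) is Jensen's inequality. This proves the lower bound.

To turn a plan into a proxy, take $\hat r=\1_S$. Since $\hat r\le r^*$, its value is at least $\E F(\1_S)$. The difficulty is that the choice of $S$ may reveal far more than its cost. We therefore choose $S$ by a \emph{priority rule}: order the candidate sets in advance, and take the first whose elements are all safe. Every feasible law of $S$ is a mixture of laws produced by such rules (Lemma~\ref{lem:mixture}), so it is enough to bound the entropy of one rule.

Fix the rewards $r^*_{-o}$ of all outcomes other than $o$. Raising $r^*(o)$ from $0$ to $1$ either leaves $S$ unchanged or produces a set containing $o$. The second case occurs with probability $\Pr(o\in S)/\epsilon$. By Han's inequality (Lemma~\ref{lem:han}),
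\[
\H(S)\le\sum_o\H(S\mid r^*_{-o})=\sum_o\frac{\Pr(o\in S)}{\epsilon}\,h(\epsilon)=\frac{h(\epsilon)}{\epsilon}\,\E|S|.
\]
Averaging over the mixture proves the upper bound.

\subsection{Interpretation of Plan Complexity}

The union bound gives $F(\1_S)\le|S|\sup_o p_{\mathrm{att}}(o)$, and hence $k(v)\ge v/\sup_o p_{\mathrm{att}}(o)$. Inserting this in \eqref{eq:binary} recovers \eqref{eq:old} for binary rewards, without the term $\overline\sigma/2$. The attainability factor is thus a union bound on the length of a plan. It ignores overlap between contingencies, and it treats the most attainable outcomes as if they were safe. The next result measures both effects.

\begin{corollary}\label{cor:power}{\bf (independent attainability)}
Let $\cO=\{1,2,\dots\}$, with iid $\mathrm{Bern}(\epsilon)$ rewards and deterministic dynamics. Suppose outcome $i$ is attainable with probability $p\,i^{-\alpha}$, independently across $i$, where $p\in(0,1]$. Fix $\alpha\in[0,1)$ and $v\in(0,1)$. If $\epsilon\to0$ and $p\epsilon^\alpha\to0$, then
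\[
C(v)=(1+o(1))\left(\frac{(1-\alpha)\log\frac1{1-v}}{p\,\epsilon^{\alpha}}\right)^{1/(1-\alpha)}\log\frac1\epsilon .
\]
\end{corollary}

For every $\alpha$, the right side of \eqref{eq:old} is $(1+o(1))v\ell/(2p)$. The case $\alpha=0$ is the toy problem of \citet{miv}, and there the true complexity exceeds \eqref{eq:old} by a factor tending to $\frac2v\log\frac1{1-v}$. For $\alpha=1/2$ and $p=1$, the true complexity has order $\ell e^{\ell}$, while \eqref{eq:old} has order $\ell$. Because safe outcomes are rare, the designer must look for them among outcomes that are hard to attain.

\subsection{Interpretation of the Error Term}

The shift $\eta$ has order $(\log D+\log\ell)/\ell$, and both terms are needed. The first arises because a proxy can say that an outcome is safe without saying which feature makes it so. The second arises because reporting a continuous feature precisely takes additional information.

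\begin{proposition}\label{prop:optimal}{\bf (the shift has optimal order)}
There is an absolute constant $c_0>0$ such that, for all sufficiently small $\epsilon$ and all $1\le D\le1/\epsilon$, some $(\epsilon,D)$-sparse reward and some environment violate \eqref{eq:shift} with $\eta=c_0\log(D\ell)/\ell$.
\end{proposition}

\subsection{Generalization Across Outcomes}

Theorem~\ref{thm:main} also measures what generalization saves. For example, let $\cO=\mathbb{Z}$ and
\[
r^*(o)=\max(Z_o,\dots,Z_{o+D-1}),
\]
with iid $\mathrm{Bern}(\epsilon)$ features and an integer $D\ge2$. Safe outcomes now come in runs at unknown locations, which no partition model describes. Suppose dynamics are deterministic and each outcome is attainable independently with probability $p$.

A set of $k$ features equal to one certifies at most $kD$ outcomes, with equality if the features are far apart. The best nominal value is therefore $1-(1-p)^{kD}$, which is concave in $k$. For fixed $D$ and $v\in(0,1)$, as $\epsilon,p\to0$, Theorem~\ref{thm:main} gives
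\[
C(v)=(1+o(1))\,\frac{\log\frac1{1-v}}{Dp}\,\log\frac1\epsilon .
\]
Here generalization saves a factor of $D$ and leaves the dependence on $1/p$ intact.

\section{Limiting Feedback}\label{sec:feedback}

A plan is long because the designer does not know which outcomes are attainable. \citet{miv} suggest updating the objective over time as a remedy. We now ask how much the agent must report for this to help.

A \emph{dialogue with $J$ bits of feedback} has a transcript
\[
T=(M_0,b_1,M_1,\dots,b_J,M_J).
\]
The designer draws each message $M_i$, which lies in a standard Borel space and may be empty, from a distribution that depends on $r^*$ and the transcript so far. The agent draws each bit $b_i$ from a distribution that depends on $\cL^*$ and the transcript so far. Finally, the agent uses $(T,\cL^*)$ to select an element of $\cL^*$ in any way. Let $C_J(v)$ be the infimum of $\I(r^*;T)$ over dialogues with expected true reward at least $v$. A proxy is a dialogue with $J=0$.

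In this section, we assume only that each $r^*(o)$ is a measurable function of $(Z_j:j\in N(o))$, for countably many independent features and known sets $N(o)$. We need neither rarity nor a Lipschitz condition. Define
\begin{align*}
p&=\sup_j F\big(\1_{\{o\,:\,j\in N(o)\}}\big), &
\Lambda(\theta)&=\sup_o\log\E\, e^{\theta r^*(o)},\\
\Lambda^*(v)&=\sup_{\theta\ge0}\{\theta v-\Lambda(\theta)\}, &
g(v)&=\inf\big\{\E\sqrt{\Lambda^*(Y)}:\E Y\ge v\big\},
\end{align*}
where $Y$ ranges over random variables in $[-1,1]$. Thus $p$, which we assume positive, is the largest attainability of a feature. The function $g$ is the convex envelope of $\sqrt{\Lambda^*}$ on $[-1,1]$.

In the \emph{block environment}, outcomes are divided into $m$ infinite blocks and dynamics are deterministic. The attainable outcomes are those of one uniformly random block. With iid rewards, $p=1/m$.

\begin{theorem}\label{thm:feedback}{\bf (specification complexity with feedback)}
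For every $v$ and $J$,
\[
C(v)\ge\frac{\Lambda^*(v)}{p}\qquad\text{and}\qquad C_J(v)\ge\frac{g(v)^2}{2^J\,p}.
\]
Both bounds are sharp. Let rewards be iid with any law on $[-1,1]$, and let $v$ lie strictly between its mean and the maximum of its support. In the block environment, $C(v)=\Lambda^*(v)/p$, and $C_J(v)=(1+o(1))\,g(v)^2/(2^Jp)$ as $J\to\infty$ and $2^Jp\to0$.
\end{theorem}

To compare with \eqref{eq:old}, suppose $\E[\max(r^*(o),0)]\le\beta$ for all $o$, with $\beta\in(0,1)$. Convexity gives $\Lambda(\theta)\le\log(1-\beta+\beta e^\theta)$ for $\theta\ge0$, so $\Lambda^*(v)\ge\kl(v\|\beta)$ for $v\in[\beta,1]$. In the iid and partition models one may take $\beta=\overline V+\overline\sigma/2$ \citep[Lemma 4]{miv}. The first bound therefore implies both earlier theorems.

Taking $\theta=\log(1/\beta)$ gives $\Lambda^*(y)\ge y\log(1/\beta)-\log2$. Since $\sqrt x\ge x$ on $[0,1]$, Jensen's inequality and the second bound yield
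\[
C_J(v)\ge\frac{\log(1/\beta)}{2^J\,p}\left(v-\frac{\log2}{\log(1/\beta)}\right)_+^2 .
\]
Removing the factor $1/p$ thus takes about $\log_2(1/p)$ bits of feedback, however the rounds are arranged.

The passage from $\Lambda^*$ to $g^2$ reflects a real saving. For $\mathrm{Bern}(\epsilon)$ rewards with $\epsilon\to0$, we have $\Lambda^*(v)\sim v\ell$ and $g(v)^2\sim v^2\ell$. The parties gain the extra factor $v$ by abandoning a fraction $1-v$ of environments and spending nearly all possible reports on the rest.

\section{Related Work}

\textbf{Specification complexity.} The model, the bound \eqref{eq:old}, and the informal notion of a contingency plan are due to \citet{miv}. Their later paper develops the definition of catastrophic performance \citep{miv2}. We know of no earlier matching upper bound for their model, and of no extension to overlapping features or feedback.

\textbf{Reward hacking.} \citet{zhuang}, \citet{skalse}, and \citet{cross} give conditions under which optimizing an imperfect proxy can be harmful. We study the least information carried by a proxy that is safe.

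\textbf{Decision lists and compression.} A priority rule is a decision list. \citet{lwz} show that a decision list of width $w$ on uniform bits can be approximated, to constant error, by one with $2^{O(w)}$ rules. \citet{haghifam} bound the conditional mutual information of stable sample compression schemes in terms of their size. Both results remove a dependence on the number of items available for selection, as does our Lemma~\ref{lem:priority}. Our lemma bounds entropy under a general product measure, with coefficient one on the cost. The reduction to priority rules is a classical fact about submodular polytopes and random sets \citep{edmonds,artstein}.

\textbf{Information and selection.} Bounding the gain from selection by mutual information and a moment generating function follows \citet{russo}. \citet{liuzadik} relate suprema of Bernoulli processes to rate--distortion quantities up to universal constants. Our treatment of overlap in Theorem~\ref{thm:feedback} uses the inequality of \citet{finner} and parallels the tail bound of \citet{readk} for read-$k$ families. The sampling step in its sharpness proof is a likelihood encoder \citep{song}.

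\textbf{Asymmetric communication.} An exponential tradeoff between query length and reply length is known for the index problem \citep{miltersen}. It also holds with information in place of length, up to constants in the exponent \citep{jain}. Theorem~\ref{thm:feedback} uses the same product structure of protocols. It applies to general environments and identifies the constant $g(v)^2$.

\section{Conclusion}

When preferences depend on rare features, the information needed for a safe consequentialist objective is the cost of the cheapest adequate contingency plan, up to a shift of optimal order in the threshold. For general reward distributions, we found the optimal attainability bound and its dependence on feedback.

Some questions remain. Theorem~\ref{thm:main} is informative only when $\log(D\ell)$ is small compared with $\ell$. Theorem~\ref{thm:feedback} is sharp in the block environment but does not determine $C_J$ in every environment. Finally, both results keep the assumption that what the agent uses from the environment is independent of the true reward. They do not cover an agent that infers preferences from the state of the world.

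\appendix

\section{Proofs}\label{apx:proofs}

\subsection{Some Standard Facts}

The three lemmas in this subsection are known, and we include short derivations. We also use the Donsker--Varadhan inequality: for bounded measurable $\phi$,
\begin{equation}\label{eq:dv}
\KL(Q\|P)\ge\E_Q[\phi]-\log\E_P[e^\phi].
\end{equation}

\begin{lemma}\label{lem:han}{\bf (information in independent coordinates)}
If $Z_1,\dots,Z_m$ are independent then, for any random variable $M$,
\[
\sum_j\I(Z_j;M)\le\I(Z;M)\le\sum_j\I(Z_j;M\mid Z_{-j}).
\]
The first inequality also holds for countably many coordinates.
\end{lemma}
\begin{proof}
By the chain rule and independence, $\I(Z;M)=\sum_j\I(Z_j;M,Z_{1:j-1})$. Each term is at least $\I(Z_j;M)$ and at most $\I(Z_j;M,Z_{-j})=\I(Z_j;M|Z_{-j})$. For countably many coordinates, apply the first inequality to finite subfamilies.
\end{proof}

The second inequality is a form of the inequality of \citet{han}.

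\begin{lemma}\label{lem:mixture}{\bf (priority rules suffice)}
Let $\mathcal{T}$ be a random nonempty subset of a finite set $\mathcal{U}$, and let $U\in\mathcal{T}$ almost surely. There is an independent random ordering $R$ of $\mathcal{U}$ such that the first element of $\mathcal{T}$ under $R$ has the same law as $U$.
\end{lemma}
\begin{proof}
Each fixed ordering gives a law on $\mathcal{U}$. For any $\phi:\mathcal{U}\to\mathbb{R}$, we have $\E\phi(U)\le\E\max_{u\in\mathcal{T}}\phi(u)$, and ordering by decreasing $\phi$ attains the right side. So no linear functional separates the law of $U$ from the convex hull of these finitely many laws. The law of $U$ therefore lies in that hull.
\end{proof}

\begin{lemma}\label{lem:finner}{\bf (cost of raising an average)}
In the setting of Section~\ref{sec:feedback}, let $P$ be the law of $r^*$. Let $q>0$, and let $w$ be a distribution on $\cO$ with $w(\{o:j\in N(o)\})\le q$ for all $j$. Then, for every law $Q$ on $[-1,1]^{\cO}$,
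\[
\KL(Q\|P)\ge\frac1q\,\Lambda^*\big(\E_Q\langle w,r\rangle\big).
\]
\end{lemma}
\begin{proof}
The inequality of \citet{finner} states the following for finitely many independent variables and finitely many functions. If $\xi_o\ge0$ depends only on $(Z_j:j\in N(o))$, and $x_o\ge0$ satisfy $\sum_{o:j\in N(o)}x_o\le1$ for all $j$, then $\E\prod_o\xi_o^{x_o}\le\prod_o(\E\xi_o)^{x_o}$.

Apply it to finitely many outcomes, with $x_o=w(o)/q$ and $\xi_o=\exp(\theta\,\E[r^*(o)|Z_{1:k}])$. Let $k\to\infty$, and then let the set of outcomes increase to $\cO$. Martingale convergence and bounded convergence give
\[
\log\E\exp\big(\theta\langle w,r^*\rangle/q\big)\le\Lambda(\theta)/q .
\]
Now use \eqref{eq:dv} with $\phi(r)=\theta\langle w,r\rangle/q$, and take the supremum over $\theta\ge0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

The next lemma shows that a priority rule reveals little beyond its cost. It also shows that the rule does not inflate the features it omits.

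\begin{lemma}\label{lem:priority}{\bf (entropy of a priority rule)}
Fix an ordered finite family of plans that includes the empty plan, and let $U$ be its first true member. Suppose every set appearing in a clause is a union of some of $N$ fixed disjoint sets.
\begin{enumerate}
\item[(i)] $\H(U)\le\E[c(U)]+\log(eN)\,\E|U|$.
\item[(ii)] Suppose also that $|z|\ge\E|Z_j|$ for every clause $(j,A)$ and every $z\in A$. If $\Pr(U=u)>0$ and $u$ has no clause about $j$, then $\E[\,|Z_j|\mid U=u]\le\E|Z_j|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $j$ and condition on $Z_{-j}$, which leaves the law of $Z_j$ unchanged. Call a plan \emph{available} if its clauses about features other than $j$ are true. Let $u_0$ be the first available plan with no clause about $j$. It exists because the empty plan is available. Each available plan preceding $u_0$ has a clause $(j,A)$. Let $G$ be the union of these sets $A$, and let $t=\Pr(Z_j\in G)$.

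If $Z_j\notin G$, then $U=u_0$. If $Z_j\in G$, then $U$ has a clause $(j,A)$ with $A\subseteq G$, and this clause costs at least $\log(1/t)$. In the latter case, $U$ is determined by which of the $N$ sets contains $Z_j$. The conditional entropy of $U$ is therefore at most
\[
h(t)+t\log N\le t\log\frac1t+t\log(eN).
\]
Let $c_j(u)$ be the cost of the clause of $u$ about $j$, or zero if there is none. Averaging over $Z_{-j}$ gives
\[
\H(U\mid Z_{-j})\le\E[c_j(U)]+\log(eN)\,\Pr(U\text{ has a clause about }j).
\]
The plan $U$ is a function of finitely many features. Summing over these and applying Lemma~\ref{lem:han} proves (i).

For (ii), given $Z_{-j}$, the event $\{U=u\}$ is either empty or equal to $\{Z_j\notin G\}$. Since $|z|\ge\E|Z_j|$ on $G$,
\[
\E\big[|Z_j|\,\1(Z_j\notin G)\big]\le(1-t)\,\E|Z_j| .
\]
Averaging over $Z_{-j}$ yields $\E[|Z_j|\1(U=u)]\le\Pr(U=u)\,\E|Z_j|$.
\end{proof}

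For the next two lemmas, take $n$ and $\kappa$ as in Theorem~\ref{thm:main} and let $\lambda=\log(1/(n\epsilon))>0$. Partition $[-1,1]$ into the \emph{central cell} $(-1/n,1/n)$ and $2(n-1)$ intervals of length $1/n$, the \emph{outer cells}. By Markov's inequality, a clause whose set avoids the central cell costs at least $\lambda$.

\begin{lemma}\label{lem:lower}{\bf (from proxy to plan)}
For every proxy with $\I(r^*;\hat r)<\infty$, there is a contingency plan $U$ with
\[
(1-\kappa)\,\E[c(U)]\le\I(r^*;\hat r)\qquad\text{and}\qquad\E[F(r_U)]\ge\hat V-2D/n .
\]
\end{lemma}
\begin{proof}
Couple $Z$ so that $\I(Z;\hat r)=\I(r^*;\hat r)$. For a cell $B$, let $p_{jB}=\Pr(Z_j\in B)$ and $q_{jB}=\Pr(Z_j\in B|\hat r)$, omitting pairs with $p_{jB}=0$. Let $\gamma=1/(2n^2)$. Call $(j,B)$ \emph{heavy} if $B$ is outer and $q_{jB}\ge\gamma$. Let $U$ consist of the heavy pairs with $Z_j\in B$. Then
\begin{align*}
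\I(r^*;\hat r)
&\stackrel{(a)}{\ge}\E\sum_{j,B}\Big(q_{jB}\log\frac{q_{jB}}{p_{jB}}-q_{jB}+p_{jB}\Big)\\
&\stackrel{(b)}{\ge}\E\sum_{(j,B)\text{ heavy}}q_{jB}\Big(\log\frac1{p_{jB}}-\log\frac e\gamma\Big)\\
&\stackrel{(c)}{\ge}(1-\kappa)\,\E\sum_{(j,B)\text{ heavy}}q_{jB}\log\frac1{p_{jB}}
=(1-\kappa)\,\E[c(U)].
\end{align*}
Here (a) follows from Lemma~\ref{lem:han} and data processing. Step (b) holds because every summand in the first line is nonnegative. Step (c) holds because $\log(e/\gamma)=\kappa\lambda\le\kappa\log(1/p_{jB})$. Each clause costs at least $\lambda$, so $U$ is almost surely finite. It thus has countably many possible values.

Let $E_j$ be the event that $Z_j$ lies in an outer cell $B$ for which $(j,B)$ is not heavy. Then $\Pr(E_j|\hat r)\le2(n-1)\gamma=1/n-1/n^2$. Every $z$ in the infimum defining $r_U$ satisfies $|z_j-Z_j|\le1/n+\1(E_j)$ for all $j$. The Lipschitz condition gives
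\[
\E[r_U(o)|\hat r]\ge\E[r^*(o)|\hat r]-\frac{2D}n+\frac D{n^2}.
\]
Consequently,
\[
\E[F(r_U)]\ge\E\langle w_{\hat r},r_U\rangle\ge\hat V-\frac{2D}n+\frac D{n^2}.
\]
Finally, replace $U$ by the empty plan outside a sufficiently large finite set of values. This does not increase cost, and it loses at most $D/n^2$ in value.
\end{proof}

\begin{lemma}\label{lem:upper}{\bf (from plan to proxy)}
For every contingency plan $U_0$, there is a proxy with
\[
\I(r^*;\hat r)\le(1+\kappa)\,\E[c(U_0)]\qquad\text{and}\qquad\hat V\ge\E[F(r_{U_0})]-2D/n .
\]
\end{lemma}
\begin{proof}
We first round the clauses. Delete each clause of $U_0$ whose set meets the central cell. In each remaining clause, replace the set by the union of the cells it meets. The resulting plan $U_1$ is true and $c(U_1)\le c(U_0)$. Each $z$ in the infimum defining $r_{U_1}$ is within $1/n$, in every coordinate, of a point in the infimum defining $r_{U_0}$. Hence $r_{U_1}\ge r_{U_0}-D/n$.

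Let $\mathcal{U}$ consist of the possible values of $U_1$ and the empty plan. Apply Lemma~\ref{lem:mixture} to the set of its true members. We obtain an independent random ordering $R$ whose first true plan $U$ has the law of $U_1$.

Let $\tau=D(1/n-\epsilon)>0$, and let $\hat r$ be $r_U$ rounded down to multiples of $\tau$. This is a proxy with finitely many values. We have
\[
\I(r^*;\hat r)\le\I(Z;U,R)=\H(U|R)
\stackrel{(a)}{\le}\E[c(U)]+\log(2en)\,\E|U|
\stackrel{(b)}{\le}(1+\kappa)\,\E[c(U_0)],
\]
where (a) is Lemma~\ref{lem:priority}(i), and (b) uses $\lambda|U|\le c(U)$ and $\E[c(U)]\le\E[c(U_0)]$.

Setting the unlisted coordinates of $Z$ to zero gives a point in the infimum defining $r_U$. Therefore
\[
r^*(o)\ge r_U(o)-\sum_{j\text{ unlisted}}a_{oj}|Z_j| .
\]
On outer cells, $|z|\ge1/n>\epsilon$. So Lemma~\ref{lem:priority}(ii) gives $\E[r^*(o)|U,R]\ge r_U(o)-D\epsilon\ge\hat r(o)-D\epsilon$. It follows that
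\[
\hat V\ge\E\langle w_{\hat r},\hat r\rangle-D\epsilon=\E[F(\hat r)]-D\epsilon
\ge\E[F(r_{U_1})]-\tau-D\epsilon\ge\E[F(r_{U_0})]-\frac{2D}n .\qedhere
\]
\end{proof}

This construction can be implemented with a prefix code. Each ordering gives a pair consisting of the entropy of $U$ and the value of $\hat r$. Any convex combination of finitely many points in the plane is matched in the second coordinate, with no larger first coordinate, by a combination of two of them. The designer spends one bit to identify one of two orderings and then uses a Huffman code for $U$. The expected length is at most $(1+\kappa)\E[c(U_0)]/\log2+2$ bits.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:lower} and \ref{lem:upper} give \eqref{eq:main}.

Replacing a plan by the empty plan with probability $\kappa$ multiplies expected cost by $1-\kappa$ and loses at most $2\kappa$ in value. So $K(v-2\kappa)\le(1-\kappa)K(v)$ for all $v$. Together with \eqref{eq:main} and $(1+\kappa)(1-\kappa)\le1$, this proves \eqref{eq:shift} for every $\eta\ge2D/n+2\kappa$.

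Now let $\ell\ge3$ and $x=\log(D\ell)/\ell$. If $x>1/6$ then $13x>2$, and \eqref{eq:shift} is trivial because $C$ and $K$ vanish below $-1$ and are infinite above $1$. Otherwise, take $n=\lceil D\ell\rceil\le\frac43D\ell$. Since $\log(D\ell)\ge1$, we have $\log n\le1.3\,x\ell<\ell$ and $\log(2en^2)\le4.3\,x\ell$. Hence
\[
\kappa\le\frac{4.3\,x}{1-1.3/6}\le5.5\,x<1\qquad\text{and}\qquad\frac{2D}n\le\frac2\ell\le2x,
\]
so $2D/n+2\kappa\le13x$.
\end{proof}

\subsubsection{Independent Attainability}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Let $p_i=p\,i^{-\alpha}$ and $m=(p\epsilon^\alpha)^{-1/(1-\alpha)}$, so that $m\to\infty$. Let
\[
\psi(x)=1-\exp\big(-x^{1-\alpha}/(1-\alpha)\big).
\]
This function is continuous, strictly increasing, and concave on $[0,\infty)$, with range $[0,1)$. We have $F(\1_S)=1-\prod_{i\in S}(1-p_i)$. Among sets of $k$ safe outcomes, this is maximized by the first $k$. Call the maximum $G_k$.

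Fix $x>0$, and let $S_x$ be the set of safe outcomes $i\le xm/\epsilon$. Then $|S_x|/m\to x$ in probability, and
\[
\E\sum_{i\in S_x}p_i=\epsilon p\sum_{i\le xm/\epsilon}i^{-\alpha}\to\frac{x^{1-\alpha}}{1-\alpha}.
\]
For any $\tau\in(0,x)$, outcomes $i>\tau m/\epsilon$ have $p_i\le\tau^{-\alpha}/m$. Thus
\[
\E\sum_{i\in S_x}p_i^2\le\frac{\tau^{1-\alpha}}{1-\alpha}+\frac{\tau^{-\alpha}}m\,\E\sum_{i\in S_x}p_i .
\]
Since $\tau$ is arbitrary, the left side tends to zero. It also bounds the variance of $\sum_{i\in S_x}p_i$. So, in probability, $\sum_{S_x}p_i\to x^{1-\alpha}/(1-\alpha)$ and $\sum_{S_x}p_i^2\to0$, which gives $G_{|S_x|}=F(\1_{S_x})\to\psi(x)$.

The sequence $G_k$ is nondecreasing and lies in $[0,1]$. Applying this convergence on a finite grid of values of $x$ therefore shows that $\sup_k|G_k-\psi(k/m)|\to0$ in probability, and hence in mean. By Jensen's inequality, uniformly over contingency plans $S$,
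\[
\E F(\1_S)\le\psi(\E|S|/m)+o(1).
\]
Conversely, the first $\lfloor xm\rfloor$ safe outcomes have expected nominal value $\psi(x)+o(1)$, and restricting this plan to finitely many values loses arbitrarily little. Hence $K(v)/(m\ell)\to\psi^{-1}(v)$ for every $v\in(0,1)$. The result follows from \eqref{eq:shift}, because $\eta\to0$, $K$ is nondecreasing, and $\psi^{-1}$ is continuous.
\end{proof}

\subsubsection{The Error Term}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
We give two instances, each with deterministic dynamics and every outcome attainable. Suppose \eqref{eq:shift} holds in both for some $\eta>0$.

\emph{First instance.} There are infinitely many outcomes. Each has its own $d=\lfloor D\rfloor$ features with law $\mathrm{Bern}(\epsilon)$, and its reward is their maximum. A plan with positive nominal value costs at least $\ell$, so $K(v)\ge v\ell$. Rewards are iid $\mathrm{Bern}(\epsilon')$ with $\epsilon'=1-(1-\epsilon)^d\ge d\epsilon/2$. The indicator of the first safe outcome is a proxy with value one and entropy
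\[
h(\epsilon')/\epsilon'\le\log(e/\epsilon')\le\ell-\log d+2 .
\]
Thus $K(1-\eta)\le C(1)$ implies
\begin{equation}\label{eq:first}
\eta\ell\ge\log d-2 .
\end{equation}

\emph{Second instance.} There are $\lfloor1/\epsilon\rfloor$ features. Each is zero with probability $1-\epsilon$ and otherwise uniform on $[1/2,1]$. Outcomes are pairs $(j,a)$ with $a\in[0,1]$ rational, and
\[
f_{(j,a)}(z)=a\max(z_j,0)-a^2/2 .
\]
This reward is $(\epsilon,1)$-sparse. Let $M=\max_jZ_j$, $V^*=\E[M^2]/2$, and $s=\Pr(M>0)$. For small $\epsilon$, $s\ge1/2$.

When $M>0$, use the single clause $(j,[t,1])$, where $Z_j=M$ and $t$ is $M$ rounded down to a fine grid in $[1/2,1)$ containing $1/2$. Otherwise use the empty plan. The clause has nominal value $t^2/2$. The expected cost is at most
\[
s\ell+\sum_j\E\Big[\1(Z_j>0)\log\frac1{2(1-Z_j)}\Big]\le s\ell+1 .
\]
Refining the grid shows that $K(v)\le s\ell+1$ for all $v<V^*$. By \eqref{eq:shift}, some proxy has $\I(r^*;\hat r)\le s\ell+2$ and $\Delta:=V^*-\hat V\le2\eta$.

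Let $(\hat\jmath,\hat a)$ be the outcome that this proxy selects, and let $X=Z_{\hat\jmath}$. Then
\[
2\Delta=\E[M^2-X^2]+\E[(X-\hat a)^2].
\]
It follows that $\Pr(X>0)\ge s-8\Delta$ and $\E[(X-\hat a)^2]\le2\Delta$. Apply \eqref{eq:dv} to the joint law of $(Z,\hat r)$ and the product of its marginals, with
\[
\phi=\1(X>0)\big(\ell+\tfrac12\log\ell-\ell(X-\hat a)^2\big).
\]
Under the product law, $\E e^\phi\le1+2\sqrt\ell\int_{\mathbb{R}}e^{-\ell x^2}dx=1+2\sqrt\pi<e^2$. Therefore
\[
s\ell+2\ge(s-8\Delta)\big(\ell+\tfrac12\log\ell\big)-2\ell\Delta-2 .
\]
Using $\log\ell\le\ell$, we obtain
\begin{equation}\label{eq:second}
28\,\eta\ell\ge14\,\Delta\ell\ge\tfrac14\log\ell-4 .
\end{equation}
For large $\ell$, \eqref{eq:first} and \eqref{eq:second} together give $\eta\ell>c_0\log(D\ell)$ for an absolute constant $c_0>0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:feedback}}

\begin{lemma}\label{lem:dialogue}{\bf (attainability after a dialogue)}
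In a dialogue with $J$ bits of feedback, $r^*$ and $\cL^*$ are independent given $T$. There is a positive function $W$ of $T$ with $\E W\le2^J$ such that the conditional law of $\cL^*$ given $T$ has density at most $W$ with respect to its prior. If $J=0$, one can take $W=1$.
\end{lemma}
\begin{proof}
Let $\chi(T,\cL^*)\in[0,1]$ be the product over $i$ of the probability that the agent sends $b_i$, given $\cL^*$ and the preceding part of $T$. Let $\overline\chi(t)=\E[\chi(t,\cL^*)]$ for each fixed transcript $t$.

Let $\tilde\Pr$ be the law of $(r^*,\cL^*,T)$ when the agent's bits are replaced by independent fair coins. Under $\tilde\Pr$, the set $\cL^*$ has its prior law and is independent of $(r^*,T)$. The true law has density $2^J\chi(T,\cL^*)$ with respect to $\tilde\Pr$.

It follows that the true law of $T$ has density $2^J\overline\chi(T)$. It also follows that the law of $\cL^*$ given $(r^*,T)$ has density $\chi(T,\cdot)/\overline\chi(T)$ with respect to the prior. This density does not involve $r^*$, and it is at most $W:=1/\overline\chi(T)$. Finally, $\E W=2^J\,\tilde\Pr(\overline\chi(T)>0)\le2^J$. For $J=0$, the product defining $\chi$ is empty.
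\end{proof}

\begin{lemma}\label{lem:block}{\bf (naming one good outcome)}
Let $X_1,X_2,\dots$ be iid in $[-1,1]$ with log moment generating function $\Lambda$. Let $y$ lie strictly between their mean and the maximum of their support. There are random indices $H_N$ such that $\E[X_{H_N}]\to y$ and $\I(X;H_N)\to\Lambda^*(y)$.
\end{lemma}
\begin{proof}
Choose $\theta>0$ with $\Lambda'(\theta)=y$, and let $\xi_i=e^{\theta X_i-\Lambda(\theta)}$. Then $\E\xi_i=1$, $\E[\xi_iX_i]=y$, and $\E[\xi_i\log\xi_i]=\Lambda^*(y)$. Let $\overline\xi$ be the average of $\xi_1,\dots,\xi_N$, and choose $H_N=i\le N$ with probability $\xi_i/(N\overline\xi)$. By symmetry, $H_N$ is uniform. So
\[
\E[X_{H_N}]=\E\Big[\frac1N\sum_{i\le N}\frac{\xi_iX_i}{\overline\xi}\Big],
\qquad
\I(X;H_N)=\E\Big[\frac1N\sum_{i\le N}\frac{\xi_i}{\overline\xi}\log\frac{\xi_i}{\overline\xi}\Big].
\]
The $\xi_i$ are bounded above and away from zero. The law of large numbers and bounded convergence give the result.
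\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
\emph{Lower bounds.} Consider a dialogue with value at least $v$. Let $w_T$ be the conditional law of the outcome given $T$, and let $Y=\langle w_T,\E[r^*|T]\rangle$. By Lemma~\ref{lem:dialogue}, the outcome is independent of $r^*$ given $T$, so $\E Y\ge v$. The same lemma gives $w_T(\{o:j\in N(o)\})\le pW$ for all $j$. Applying Lemma~\ref{lem:finner} to the law of $r^*$ given $T$, we obtain
\[
\I(r^*;T)\ge\frac1p\,\E\Big[\frac{\Lambda^*(Y)}W\Big].
\]
If $J=0$ then $W=1$, and the right side is at least $\Lambda^*(v)/p$ because $\Lambda^*$ is convex and nondecreasing. In general, the Cauchy--Schwarz inequality gives
\[
\E\Big[\frac{\Lambda^*(Y)}W\Big]\ge\frac{\big(\E\sqrt{\Lambda^*(Y)}\big)^2}{\E W}\ge\frac{g(v)^2}{2^J}.
\]

\emph{Sharpness without feedback.} Let $\mu$ be the mean reward and $b$ the maximum of the support. On $(\mu,b)$, the functions $\Lambda^*$ and $g$ are finite and convex, hence continuous. Take $y\in(v,b)$. Apply Lemma~\ref{lem:block} independently in each block, and let $\hat r$ be the indicator of the $m$ named outcomes. As $N\to\infty$, its value tends to $y$ and its information tends to $m\Lambda^*(y)$. Letting $y\downarrow v$ gives $C(v)\le\Lambda^*(v)/p$.

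\emph{Sharpness with feedback.} Hoeffding's lemma gives $\Lambda^*(y)\ge(y-\mu)_+^2/2$, so $g(v)>0$. Fix $\delta>0$. We first find finitely many values $y_i\in(\mu,b)$ and probabilities $\omega_i>0$ such that, with $s_i=\sqrt{\Lambda^*(y_i)}>0$,
\[
\sum_i\omega_iy_i>v\qquad\text{and}\qquad\overline s:=\sum_i\omega_is_i\le g(v)+\delta .
\]
By continuity of $g$, some $Y$ has $\E Y>v$ and $\E\sqrt{\Lambda^*(Y)}\le g(v)+\delta/2$. Necessarily $Y\le b$. Round $\max(Y,\mu)$ down to a fine finite grid in $[\mu,b)$ containing $\mu$. This keeps the mean above $v$ and does not increase $\Lambda^*(Y)$. Then raise the value $\mu$ slightly, which costs at most $\delta/2$ because $\Lambda^*(y)\to0$ as $y\downarrow\mu$.

Assign $(1+o(1))\omega_im$ of the blocks to type $i$. Divide the blocks of type $i$ as evenly as possible into $\lfloor2^J\omega_is_i/\overline s\rfloor$ groups. There are at most $2^J$ groups in total. As $J\to\infty$ and $m/2^J\to\infty$, each group of type $i$ has $(1+o(1))\,m\overline s/(2^Js_i)$ blocks.

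The agent uses its $J$ bits to report the group containing the attainable block. If that group has type $i$, the designer names one outcome in each of its blocks, using Lemma~\ref{lem:block} with $y=y_i$ and $N\to\infty$. The agent produces the named outcome in the attainable block. The value tends to $\sum_i\omega_iy_i>v$. The report is independent of $r^*$ and the blocks are independent, so
\[
\I(r^*;T)=(1+o(1))\sum_i\omega_i\,\frac{m\overline s}{2^Js_i}\,s_i^2
=(1+o(1))\,\frac{\overline s^{\,2}}{2^Jp}.
\]
Since $\delta$ was arbitrary, the result follows.
\end{proof}

\end{document}
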